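\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\SA}{|\cS||\cA|}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tm}{tm}
\allowdisplaybreaks

\title{Model-Free Robust Reinforcement Learning\\ with Minimax Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
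We ask whether distributionally robust reinforcement learning (DR-RL) with a generative model can be sample-optimal while storing only $O(\SA)$ numbers. We propose sketched value iteration, a variance-reduced method that keeps a constant-size summary of each dual problem. Let $H=1/(1-\gamma)$, let $\sigma$ be the uncertainty radius, and let $\epsilon\le1$. The algorithm finds an $\epsilon$-optimal robust $Q$-function and policy from $\tO(\SA H^2\min\{H,1/\sigma\}\epsilon^{-2})$ samples under total variation, and from $\tO(\SA H^3(1+\sigma H)\epsilon^{-2})$ samples under Chi-square divergence. Both bounds match known minimax lower bounds, and the second also improves on the best model-based bound we know. Under KL divergence we improve the leading term of the known model-based bound. We also prove a lower bound that matches this term up to logarithms, for small $\epsilon$ and large state spaces, outside two explicit ranges of the radius.
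\end{abstract}

\section{Introduction}
Policies in reinforcement learning (RL) are often trained in a simulator and then used in an environment with different dynamics. DR-RL \citep{iyengar,nilim} prepares for this mismatch by maximizing the worst-case return over an uncertainty set around the simulator. The sets studied most often are balls of radius $\sigma$ in total variation (TV), Chi-square divergence or KL divergence.

Algorithms for DR-RL are of two kinds. Model-based algorithms estimate the transition kernel and plan in the estimate, which can take $|\cS|^2|\cA|$ memory. Model-free algorithms keep $O(\SA)$ numbers and discard their samples as they go. Without robustness, the saving in memory costs no samples: variance reduction attains the minimax rate $\SA H^3/\epsilon^2$, where $H=1/(1-\gamma)$ \citep{sidford,wainwright}.

With robustness, the Bellman operator is nonlinear in the kernel and its empirical version is biased. \citet{source} controlled the bias with a threshold multi-level Monte Carlo (T-MLMC) estimator. They obtained sample complexity $\tO(\SA H^5/\epsilon^2)$ for TV and Chi-square sets. For KL sets their bound has a further factor $p_\wedge^{-2}$, where $p_\wedge$ is the smallest nonzero nominal probability. They suggested variance reduction as a way to improve these bounds. The usual form of variance reduction, however, needs the worst-case distribution to be stable under sampling noise, and this can fail when the radius is not small. We give a form that works at every radius, together with a sharper analysis of the statistical error.

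\subsection{Major Contributions}
\textbf{We design a variance-reduced model-free algorithm that works at every radius.} In each epoch it compresses a large batch from each state-action pair into at most thirteen numbers, which we call a sketch. The sketch and a batch $H$ times smaller then give a robust Bellman update about as accurate as the large batch would give. The number of samples is deterministic, and the output includes a policy.

\textbf{We attain the minimax sample complexity under TV and Chi-square uncertainty.} Under TV we gain a factor of at least $H^2$ over \citet{source}, and a factor $H$ over \citet{jiao}. Under Chi-square divergence we also close the gap, of up to $\sqrt H$, between the model-based upper bound and the lower bound of \citet{shi}. To our knowledge, no model-free algorithm was known to be minimax optimal in either setting.

\textbf{We determine the leading term of the KL sample complexity for most radii.} Our upper and lower bounds both sharpen the model-based results of \citet{wdbz}. For example, at constant radius and small $p_\wedge$ the rate is $\SA(H^4+H^3/p_\wedge)/\epsilon^2$. The conditions on the lower bound are given in Theorem~\ref{thm:lower}.

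Tables~\ref{tab:tv}--\ref{tab:kl} compare the results. Entries are multiples of $\SA/\epsilon^2$, with logarithms omitted.

\begin{table}[!ht]\centering\small
\begin{tabular}{lcl}\toprule
Reference & Model-free & Sample size\\\midrule
\citet{shi}, upper and lower bound & no & $H^2\min\{H,1/\sigma\}$\\
\citet{source} & yes & $H^5$\\
\citet{jiao} & yes & $H^3\min\{H,1/\sigma\}$\\
Theorem~\ref{thm:tv} & yes & $H^2\min\{H,1/\sigma\}$\\\bottomrule
\end{tabular}
\caption{TV uncertainty set.}\label{tab:tv}
\end{table}

\begin{table}[!ht]\centering\small
\begin{tabular}{lcl}\toprule
Reference & Model-free & Sample size\\\midrule
\citet{shi} & no & $H^3+H^4\max\{\sqrt\sigma,\sigma\}$\\
\citet{source} & yes & $H^5(1+\sigma)$\\
Theorem~\ref{thm:chi} & yes & $H^3+H^4\sigma$\\\midrule
Lower bound, \citet{shi} & & $H^3+H^4\sigma$\\\bottomrule
\end{tabular}
\caption{Chi-square uncertainty set.}\label{tab:chi}
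\end{table}

\begin{table}[!ht]\centering\small
\begin{tabular}{lcl}\toprule
Reference & Model-free & Sample size\\\midrule
\citet{wdbz} & no & $H^3\min\{e^{\sigma/p_\wedge},\sqrt\sigma/p_\wedge\}+H^3+H^4\sqrt\sigma$\\
\citet{source} & yes & $H^5/p_\wedge^2$ (for fixed $\sigma$)\\
\citet{wangvr}, $\sigma\lesssim p_\wedge$ & yes & $H^4/p_\wedge^3$\\
Theorem~\ref{thm:kl} & yes & $H^3\sigma\min\{1,\sigma H\}/p_\wedge+H^3+H^4\sigma\one\{\sigma>p_\wedge/4\}$\\\midrule
Lower bound, \citet{wdbz} & & $H^2\sigma^2/p_\wedge+H^3+H^4\sigma$ (for $\sigma\ge1/H$)\\
Lower bound, Theorem~\ref{thm:lower} & & as in Theorem~\ref{thm:kl}\\\bottomrule
\end{tabular}
\caption{KL uncertainty set, shown for $\sigma<1$. Theorem~\ref{thm:kl} has an additional term $\SA H^3/p_\wedge$, with no factor $\epsilon^{-2}$.}\label{tab:kl}
\end{table}

\subsection{Related Works}
\textbf{Model-based Methods for DR-RL.} Early bounds for the plug-in method were quadratic in $|\cS|$ \citep{panaganti,yang}. \citet{shi} found the minimax rate for TV sets, and for Chi-square sets outside the range $H^{-2}\lesssim\sigma\lesssim1$. For KL sets, the best bounds we know are those of \citet{wdbz}. The last two papers bound the sampling error by the variance of the value function under a worst-case kernel, and then apply the total variance argument of \citet{azar}. We follow this plan with tighter comparisons of variances.

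\textbf{Model-free Methods for DR-RL.} Multi-level Monte Carlo was brought to robust $Q$-learning by \citet{liu} and analyzed in finite samples by \citet{wangfinite,source}. \citet{roch} developed a higher-order version for average reward. \citet{wangvr} applied the recentering of \citet{wainwright} to KL sets of radius $\sigma\lesssim p_\wedge$. The TV algorithm of \citet{jiao} also works on a single trajectory, which ours does not.

Our outer loop, with halving epochs and monotone iterates, is adapted from \citet{sidford}. We also use trimmed means \citep{lugosi} and a union bound over short descriptions of a sample \citep{dwork}. The latter does the job of the leave-one-out argument of \citet{agarwal}.

\section{Preliminaries and Problem Formulations}
\subsection{Markov Decision Processes}
An MDP has finite state and action spaces $\cS$ and $\cA$, a discount factor $\gamma\in(0,1)$, nominal transition distributions $p_{s,a}\in\Delta(\cS)$, and nominal reward distributions $\mu_{s,a}$ on a known finite set $\mathsf R\subset[0,1]$. A generative model returns independent samples from $p_{s,a}$ and $\mu_{s,a}$ for any requested pair.

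For a distribution $p$ and a function $f$, write $pf=\E_p[f]$, $\|f\|_p=(pf^2)^{1/2}$, $\sd_p(f)=\Var_p(f)^{1/2}$ and $\spn(f)=\max f-\min f$.

\subsection{Distributionally Robust MDPs}
Let $\rho(q,p)$ be $\frac12\|q-p\|_1$, or $\sum(q-p)^2/p$, or $\KL(q\|p)=\sum q\log(q/p)$. Fix $\sigma>0$, with $\sigma<1$ for TV. Put
\[
\cP_{s,a}=\{q:\rho(q,p_{s,a})\le\sigma\},\qquad
\Phi_p(V)=\min_{q:\rho(q,p)\le\sigma}qV,\qquad
r(s,a)=\Phi_{\mu_{s,a}}(\mathrm{id}).
\]
Thus $r(s,a)$ is the worst-case mean reward. Known rewards are also allowed, in which case they need not be estimated. The robust value $V^\pi$ of a stationary policy is its smallest discounted value over kernels with rows in the sets $\cP_{s,a}$. By \citet{iyengar}, $V^\pi$ is the fixed point of the monotone contraction
\[
V\mapsto\sum_a\pi(a|s)\big[r(s,a)+\gamma\min_{q\in\cP_{s,a}}qV\big],
\]
and the optimal values are the unique solution of
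\[
Q^*(s,a)=r(s,a)+\gamma\min_{q\in\cP_{s,a}}qV^*,\qquad V^*(s)=\max_aQ^*(s,a).
\]
We call $(\widehat Q,\pi)$ \emph{$\epsilon$-optimal} if $\|\widehat Q-Q^*\|_\infty\le\epsilon$ and $\|V^*-V^\pi\|_\infty\le\epsilon$. In the KL case only, $p_\wedge\le1/2$ is a known lower bound on the nonzero entries of all $p_{s,a}$ and $\mu_{s,a}$.

\subsection{Strong Duality}
We use the following known formulas.

\begin{lemma}[Total variation; \citealp{iyengar,jiang}]\label{lem:dtv}
$\Phi_p(V)=\sigma\min_sV(s)+F_p(V)$, where
\[
F_p(V)=\min\{p(zV):0\le z\le1,\ pz=1-\sigma\}=\max_\alpha\{p(V\wedge\alpha)-\sigma\alpha\}.
\]
\end{lemma}

\begin{lemma}[Chi-square; \citealp{iyengar,duchi}]\label{lem:dchi}
With $c=\sqrt{1+\sigma}$,
\[
\Phi_p(V)=\max_\alpha\{p(V\wedge\alpha)-\sqrt\sigma\,\sd_p(V\wedge\alpha)\}
=\max_\eta\{\eta-c\|(\eta-V)_+\|_p\}.
\]
\end{lemma}

Let $v$ be the least value of $V$ on the support of $p$. If $p(V=v)\ge c^{-2}$, put $\eta_p(V)=v$. Otherwise let $\eta_p(V)>v$ be a solution of $\|(\eta-V)_+\|_p=c\,p(\eta-V)_+$. Lemma~\ref{lem:stab} shows that $\eta_p(V)$ exists and attains the second maximum.

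\begin{lemma}[KL divergence; \citealp{iyengar,nilim}]\label{lem:dkl}
$\Phi_p(V)=\max_{\alpha\ge0}g_p(\alpha,V)$, where
$g_p(\alpha,V)=-\alpha\log(pe^{-V/\alpha})-\alpha\sigma$ is extended continuously to $\alpha=0$.
\end{lemma}

\section{Model-free Sketched Value Iteration Algorithm}\label{sec:alg}
The algorithm runs in epochs. An epoch of radius $R$ fixes a vector $V^+$, and each of its iterates $V$ satisfies $0\le V^+-V\le3R$. Fix a pair $(s,a)$ and write $p=p_{s,a}$. At the start of the epoch we draw $N$ samples, with empirical distribution $\bar p$, and keep only a sketch of them. At each step we draw $m=\lceil N/H\rceil$ fresh samples, with empirical distribution $\tilde p$, and form an estimate $y$ of $\gamma\min_{q\in\cP_{s,a}}qV$. For a failure probability $\delta\in(0,1)$ and an absolute constant $C_0$, set
\[
\iota=\log(2\SA|\mathsf R|N/\delta),\qquad \xi_n=\sqrt{C_0\iota/n}.
\]

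The usual recentered estimate with reference vector $X$ is $\Phi_{\bar p}(X)+\Phi_{\tilde p}(V)-\Phi_{\tilde p}(X)$. To see its weakness under Chi-square uncertainty, let $X=0$ on a set $E$ with $p(E)=c^{-2}$, and let $X=H$ elsewhere. If $\tilde p(E)$ is slightly larger than $c^{-2}$ and $V-X$ is small, the difference contains the term $\sqrt{c^2\tilde p(E)-1}\,\sd_{\tilde p}(V\mid E)$. This decays only like $m^{-1/4}$. We therefore correct the dual objective before maximizing it. Only the TV case does not need this correction.

\paragraph{Total variation.} We first shorten the horizon. The \emph{reduced problem} has the same rewards $r$, discount factor $\gamma'=\gamma(1-\sigma)$, and uncertainty sets $\cP'_{s,a}=\{q\in\Delta(\cS):(1-\sigma)q\le p_{s,a}\}$. Its horizon is $H'=H/(1+\gamma\sigma H)$, and $\gamma'\min_{q\in\cP'_{s,a}}qV=\gamma F_p(V)$. We run the algorithm on this problem with accuracy $\epsilon'=\epsilon H'/H$. Thus, for TV, the symbols $\gamma,H,\epsilon,\cP$ in the definition of $m$, in Algorithm~\ref{alg}, in \eqref{eq:N}, and in Theorem~\ref{thm:est} and Proposition~\ref{prop:outer} mean their primed versions. The sketch is the number $F_{\bar p}(V^+)$, and
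\begin{equation}\label{eq:ytv}
y=\gamma\big[F_{\bar p}(V^+)+F_{\tilde p}(V)-F_{\tilde p}(V^+)\big].
\end{equation}
From the output $(\widehat Q',\pi)$ we return $\pi$ and $\widehat Q=\widehat Q'+\gamma\sigma H\min_s\max_a\widehat Q'(s,a)$.

\paragraph{Chi-square divergence.} Put
\[
X=\lceil V^+\rceil,\qquad D=\lceil3R\rceil+2,\qquad \tau^2=\min\{4D^2,\,8DH/\sigma\}.
\]
Then $X$ is integer-valued and $0\le X-V\le D-1$. For integers $t\le u$, call $[t,u]$ \emph{thin} if
\[
\|(u-D-X)_+\one\{X>t\}\|_{\bar p}\le\tau .
\]
Every interval of length at most $D$ is thin. Define four knots:
\begin{align*}
t_2&=\min\{\lfloor\eta_{\bar p}(X)\rfloor,\lceil H\rceil\},&
t_3&=\sup\{u:[t_2,u]\text{ is thin}\}\in\mathbb Z\cup\{\infty\},\\
t_1&=\min\{t\ge\lfloor\Phi_{\bar p}(X)\rfloor:[t,t_2]\text{ is thin}\},&
t_0&=t_1-D+1 .
\end{align*}
The sketch consists of the knots and the nine moments $\bar p(X^i\one\{X\le t_j\})$, $i,j\in\{0,1,2\}$. For real $\eta\in[t_j,t_{j+1}]$, let
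\[
h_{j,\eta}=(\eta-V)_+^2-(\eta-X)^2\one\{X\le t_j\}\ \ge0 .
\]
For $h\ge0$ define the trimmed mean $\tm_{p,\xi}(h)=\int_0^\infty(p(h>x)-4\xi^2)_+\,dx$. The estimate is
\begin{equation}\label{eq:ychi}
\begin{aligned}
\widehat M_j(\eta)&=\bar p\big((\eta-X)^2\one\{X\le t_j\}\big)+\tm_{\tilde p,2\xi_m}(h_{j,\eta}),\\
y&=\gamma\max_{j\in\{0,1,2\}}\ \sup_{\eta\in[t_j,t_{j+1}]}\Big\{\eta-c\sqrt{\widehat M_j(\eta)}\Big\}.
\end{aligned}
\end{equation}
The first term of $\widehat M_j$ is computed from the stored moments.

\paragraph{KL divergence.} Let $\alpha_0$ maximize $g_{\bar p}(\cdot,V^+)$. Let $\ell_{\bar p}$ and $\ell_{\tilde p}$ be the tangent lines at $\alpha_0$ to $g_{\bar p}(\cdot,V^+)$ and $g_{\tilde p}(\cdot,V^+)$, using right derivatives if $\alpha_0=0$. The sketch is $\alpha_0$ and the two coefficients of $\ell_{\bar p}$, and
\begin{equation}\label{eq:ykl}
y=\gamma\sup_{\alpha\ge0}\big\{g_{\tilde p}(\alpha,V)+\ell_{\bar p}(\alpha)-\ell_{\tilde p}(\alpha)\big\}.
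\end{equation}

\begin{algorithm}[!ht]
\caption{Sketched Value Iteration}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} accuracy $\epsilon$, batch size $N$. Set $m=\lceil N/H\rceil$ and $T=\lceil3H\rceil$.
\State \textbf{Initialize:} $V=0$; $\pi$ arbitrary; $\hat r(s,a)=\Phi_{\hat\mu_{s,a}}(\mathrm{id})$, with $\hat\mu_{s,a}$ formed from $N$ reward samples
\For{$R=H,H/2,H/4,\dots$, ending with the first value that is at most $\epsilon$}
 \State $V^+=\min\{V+R,H\}$ and $V_0=(V-2R)_+$
 \State For each $(s,a)$ in turn, draw $N$ samples, store the sketch and discard the samples
 \For{$t=0,\dots,T$}
  \For{each $(s,a)$ in turn}
   \State Draw $m$ samples and compute $y$ at $V_t$ by \eqref{eq:ytv}, \eqref{eq:ychi} or \eqref{eq:ykl}
   \State $Q_t(s,a)=\hat r(s,a)+y$
  \EndFor
  \State $V_{t+1}=V_t$
  \For{each $s$ with $\max_aQ_t(s,a)>V_t(s)$}
   \State $V_{t+1}(s)=\min\{\max_aQ_t(s,a),V^+(s)\}$ and $\pi(s)\in\arg\max_aQ_t(s,a)$
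  \EndFor
 \EndFor
 \State $V=V_{T+1}$
\EndFor
\State \textbf{Output:} $\pi$, and the last $Q_T$ clipped to $[0,H]$
\end{algorithmic}
\end{algorithm}

As in T-MLMC, one empirical distribution is held at a time, and the one-dimensional maximizations are taken to be exact. The memory is $O(\SA)$ numbers, plus one reward histogram during initialization. For $N\ge H$, the number of samples is $O(\SA N\log(2H/\epsilon))$.

\section{Sample Complexity}
We first state the accuracy of the estimates. Let $\kappa=1$ for the reduced TV problem, $\kappa=1+\sigma H$ for Chi-square divergence, and
\begin{equation}\label{eq:kappa}
\kappa=\kappa_{\KL}:=1+\frac{\sigma\min\{1,\sigma H\}}{p_\wedge}+H(e^\sigma-1)\one\{\sigma>p_\wedge/4\}
\end{equation}
for KL divergence. Let $\kappa_0=1/p_\wedge$ for KL and $\kappa_0=0$ otherwise. We take $N\ge2$ to be the least integer with
\begin{equation}\label{eq:N}
N\ge C_1\iota^3H^3\big(\kappa/\epsilon^2+\kappa_0\big).
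\end{equation}

\begin{theorem}\label{thm:est}
There are absolute constants $C_0,C_1$ such that the following holds for every $\epsilon\in(0,1]$, with $\theta=1/200$. With probability at least $1-\delta$, we have $\|\hat r-r\|_\infty\le\theta\epsilon/H$, and every estimate $y$ computed at a pair $(s,a)$ and an iterate $V$ in an epoch of radius $R$ satisfies
\begin{equation}\label{eq:acc}
\min_{q\in\cP_{s,a}}\{\gamma qV-\theta w_q(V)\}\le y\le\min_{q\in\cP_{s,a}}\{\gamma qV+\theta w_q(V)\},
\qquad w_q(V)=\frac{\epsilon\Var_q(V)}{H^2}+\frac RH .
\end{equation}
\end{theorem}

The variance in \eqref{eq:acc} is taken under the same distribution $q$ that propagates the error. This is what allows a total variance argument.

\begin{proposition}\label{prop:outer}
On the event of Theorem~\ref{thm:est}, the output of Algorithm~\ref{alg} is $\epsilon$-optimal.
\end{proposition}

Taking $\delta=\epsilon^2/(2H^2)$ gives $\E\|\widehat Q-Q^*\|_\infty^2\le2\epsilon^2$. So the bounds below also hold for the mean-square criterion of \citet{source}.

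\subsection{Total Variation Distance}
\begin{theorem}[Sample Complexity with TV Distance]\label{thm:tv}
For $\sigma\in(0,1)$ and $0<\epsilon\le1+\gamma\sigma H$, the algorithm returns an $\epsilon$-optimal pair with probability at least $1-\delta$, using
\[
\tO\left(\frac{\SA}{(1-\gamma)^2\max\{1-\gamma,\sigma\}\,\epsilon^2}\right)\quad\text{samples.}
\]
\end{theorem}
This matches the lower bound of \citet{shi} for learning a policy, in the parameter range of that bound. Their lower bound allows unlimited memory.

\subsection{Chi-square Divergence}
\begin{theorem}[Sample Complexity with $\chi^2$ Divergence]\label{thm:chi}
For $\sigma>0$ and $0<\epsilon\le1$, the algorithm returns an $\epsilon$-optimal pair with probability at least $1-\delta$, using
\[
\tO\left(\frac{\SA}{(1-\gamma)^3\epsilon^2}\Big(1+\frac\sigma{1-\gamma}\Big)\right)\quad\text{samples.}
\]
\end{theorem}
The bound does not involve $p_\wedge$, and it has the order of the lower bound of \citet{shi} at every radius. In particular, the non-robust rate persists up to $\sigma\asymp1-\gamma$. Their upper bound gives this only up to $\sigma\asymp(1-\gamma)^2$.

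\subsection{KL Divergence}
\begin{theorem}[Sample Complexity with KL Divergence]\label{thm:kl}
For $\sigma>0$ and $0<\epsilon\le1$, the algorithm returns an $\epsilon$-optimal pair with probability at least $1-\delta$, using
\[
\tO\left(\frac{\SA}{(1-\gamma)^3}\Big(\frac{\kappa_{\KL}}{\epsilon^2}+\frac1{p_\wedge}\Big)\right)\quad\text{samples.}
\]
\end{theorem}
The uncertainty sets stop growing at $\sigma=\log(1/p_\wedge)$, so a larger radius may be replaced by this value. The bound is then never more than $\tO(\SA H^4/(p_\wedge\epsilon^2))$. The next theorem shows that each term of $\kappa_{\KL}$ is needed.

\begin{theorem}[Lower Bound with KL Divergence]\label{thm:lower}
Let $H\ge16$, $|\cS|\ge2H$, $|\cA|\ge2$ and $p_\wedge\le1/4$. Suppose that
\[
0<\sigma\le p_\wedge/4\qquad\text{or}\qquad 2p_\wedge\le\sigma\le\gamma\log(1/p_\wedge)-\log2 .
\]
There are an absolute constant $c_0>0$, and an $\epsilon_0>0$ depending on these parameters, such that the following holds for $\epsilon\le\epsilon_0$. Consider any algorithm, possibly adaptive, that draws at most
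\[
\frac{c_0\,\SA\,\kappa_{\KL}}{(1-\gamma)^3\epsilon^2\log^4(H/p_\wedge)}
\]
samples and outputs a stationary policy $\pi$. There is an MDP with deterministic rewards and all nonzero transition probabilities at least $p_\wedge$ on which $\|V^*-V^\pi\|_\infty>\epsilon$ with probability at least $1/4$.
\end{theorem}
For constant $\sigma$ and $p_\wedge\le H^{-2}$, this raises the lower bound of \citet{wdbz} by a factor $H$. Theorem~\ref{thm:kl} also shows that there is no $H^4$ term when $\sigma\le p_\wedge/4$. Hence a lower bound of order $\sigma H^4\gg H^3$, such as theirs, must use transition probabilities of order $\sigma$ or smaller.

\section{Proof Sketch}
The proof has three parts, all given in full in the appendix.

The first part compares the sketched estimate with the large-batch update. For KL divergence, the two batches give dual objectives whose second derivatives agree up to a small relative error. After their tangents are matched, the objectives agree wherever they are close to their maximum. For Chi-square divergence, we show that the optimal threshold can move far only across a region of little mass. Three thin intervals therefore contain every threshold that can occur during the epoch, and on each of them the stored moments account for nearly all of the objective.

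The second part bounds the error of the large batch by a variance under $q\in\cP_{s,a}$. For Chi-square divergence we compare standard deviations through the Hellinger distance. This costs $\sigma H^2$ in variance, whereas a direct comparison of variances costs $\sqrt\sigma H^2$. For KL divergence we treat separately the states with a large likelihood ratio. Their values lie well below the typical value, so their mass under $q$ is controlled by $\Var_q(V)$.

The third part sums the errors with a quadratic potential and shows that each epoch halves the distance to $V^*$.

For the lower bound, we build a random walk whose value is nearly a martingale under the worst-case kernel. We hide one good action at each of its states, so that the losses at different states add up.

\section{Conclusion}
With a generative model and $\epsilon\le1$, memory $O(\SA)$ suffices for the minimax sample complexity of TV and Chi-square robust MDPs. For KL sets it suffices for the optimal leading term, under the conditions of Theorem~\ref{thm:lower}. We have not settled the KL rate at the radii excluded there or for $|\cS|<2H$, and we do not know whether the additive term $H^3/p_\wedge$ is necessary. Larger $\epsilon$ and sampling along a single trajectory also remain open.

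\appendix

\section{Notations and Lemmas}\label{app:not}
The lemmas of this section and Proposition~\ref{prop:outer} are proved in Appendix~\ref{app:lem}.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, which may depend on $C_0$ but not on $C_1$. Let $e_n=\sqrt{\iota^3/n}$ and $\varpi=C_1^{-1/2}$. The constant $C_1$ is chosen last, so $\varpi$ is as small as we wish. We have $\xi_n\log(e/\xi_n)\lesssim e_n$ for $n\in\{m,N\}$, and \eqref{eq:N} gives
\begin{equation}\label{eq:e}
e_N\sqrt\kappa\le\frac{\varpi\epsilon}{H^{3/2}},\qquad
e_m\sqrt\kappa\le\frac{\varpi\epsilon}H,\qquad
e_m\sqrt{\kappa_0}\le\frac\varpi H,\qquad e_N\le e_m .
\end{equation}
In every epoch, whatever the samples, $\epsilon/2\le R\le H$, $0\le V_0\le V_t\le V^+\le H$ and $V^+-V_0\le3R$. Since $\sd\le\Var/\sqrt H+\sqrt H$, we obtain
\begin{equation}\label{eq:w}
\mathcal E_q(V):=e_N\sqrt\kappa\,\big(\sd_q(V)+\sqrt H\big)\le4\varpi\,w_q(V).
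\end{equation}
If $V$ takes values in $[0,1]$, then $\mathcal E_q(V)\le2\varpi\epsilon/H$. We use this for the rewards.

Recall that $\sum(\sqrt q-\sqrt p)^2\le\KL(q\|p)\le\log(1+\chi^2(q\|p))$. The triangle inequality for the vectors $f\sqrt q$ and $f\sqrt p$ gives $|\|f\|_q-\|f\|_p|\le\|f\|_\infty\sqrt{\KL(q\|p)}$. In particular, for any set $E$ and any $V\in[0,H]^\cS$,
\begin{equation}\label{eq:hel}
|\sqrt{q(E)}-\sqrt{p(E)}|\le\sqrt{\KL(q\|p)},\qquad
\sd_p(V)\le\sd_q(V)+H\sqrt{\KL(q\|p)} .
\end{equation}

Say that $p'$ is \emph{$\xi$-close} to $p$ on a family of sets if $|\sqrt{p'(E)}-\sqrt{p(E)}|\le\xi$ for each set $E$ in it. By Chernoff's bound and \eqref{eq:hel}, the empirical distribution of $n$ samples fails to be $\xi_n$-close to $p$ on a fixed set with probability at most $2e^{-C_0\iota}$. The algorithm has $O(N)$ steps. Over all steps and pairs, we will use $e^{O(\iota)}$ events with this failure probability, where the implied constant does not depend on $C_0$. We fix $C_0$ so that they all hold with probability at least $1-\delta$.

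For a vector $U$, let $\mathcal I(U)$ consist of the sets $\{U\in I\}$, with $I$ an interval, and their complements. It has $O(|\cS|^2)$ members.

\begin{lemma}\label{lem:layer}
Let $0<\xi\le1$.
\begin{enumerate}
\item[(a)] If $h\ge0$ and $p'$ is $\xi$-close to $p$ on the sets $\{h>x\}$, $x\ge0$, then
$|\tm_{p',\xi}(h)-ph|\lesssim\xi\log(e/\xi)\|h\|_p$.
\item[(b)] If $p'$ is $\xi$-close to $p$ on $\mathcal I(U)$, then for every monotone function $f$ of $U$,
\[
|p'f-pf|\lesssim\xi\log(e/\xi)\sd_p(f)+\xi^2\spn(f),\qquad
|\sd_{p'}(f)-\sd_p(f)|\le\xi\spn(f).
\]
\end{enumerate}
\end{lemma}

The next lemma is a one-step form of the total variance bound of \citet{azar}.

\begin{lemma}\label{lem:pot}
Let $U\in[0,H]^\cS$ and $\phi_U=5H^2-U^2$. If $qU\ge U(s)-2$, then $\gamma q\phi_U+\Var_q(U)\le\phi_U(s)$.
\end{lemma}

\begin{lemma}[Stability of the Chi-square threshold]\label{lem:stab}
The number $\eta_p(V)$ exists, attains the second maximum in Lemma~\ref{lem:dchi}, and is at least $\Phi_p(V)$. If $V,V'\in[0,2H]^\cS$ and $\|V-V'\|_\infty\le D$, then
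\[
\big\|(\eta_p(V')-V')_+\one\{V>\eta_p(V)\}\big\|_p^2\le\min\{4D^2,\,8DH/\sigma\}.
\]
\end{lemma}

\begin{lemma}[Variance of the KL likelihood ratio]\label{lem:tilt}
Let all entries of $p$ be at least $p_\wedge$, let $V$ take values in $[0,H]$, and let $\alpha>0$. Let $u\propto pe^{-V/\alpha}$ be the tilted distribution and $L=u/p$. For every $q$ with $\KL(q\|p)\le\sigma$,
\[
\alpha\,\sd_p(L)\lesssim\sqrt{\kappa_{\KL}}\,\big(\sd_q(V)+\sqrt H\big)+\frac{\alpha\KL(q\|u)}{\sqrt{p_\wedge}} .
\]
\end{lemma}

\section{Total Variation Uncertainty Set}
\begin{proof}[Proof of Theorem~\ref{thm:est} for TV]
Here \eqref{eq:e} and \eqref{eq:w} hold with $H'$ and $\epsilon'$. Write $X=V^+$.

\emph{Large batch.} The vector $X$ is fixed before this batch is drawn, so we may assume that $\bar p$ is $\xi_N$-close to $p$ on $\mathcal I(X)$. We have $\sd_p(X\wedge\alpha)\le\sd_p(X)\le\sd_p(V)+3R$. Lemmas~\ref{lem:dtv} and \ref{lem:layer}(b) give
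\[
|F_{\bar p}(X)-F_p(X)|\lesssim e_N(\sd_p(V)+R)+e_N^2H' .
\]
For $q\in\cP'_{s,a}$ we can write $p=(1-\sigma)q+\sigma q'$ with $q'$ a distribution. Since $\sigma H'\le1$,
\[
\Var_p(V)\le p(V-qV)^2\le\Var_q(V)+\sigma H'^2\le\Var_q(V)+H' .
\]
So the large-batch error is $\lesssim\mathcal E_q(V)+e_NR$.

\emph{Small batch.} Condition on the past and put $Z=V-X$. The interval $[0,1]$ splits into at most $|\cS|^2$ pieces, on each of which one ordering of the states sorts $X+xZ$ increasingly. On such a piece, $x\mapsto F_p(X+xZ)$ has slope $p(zZ)$. Here $z=(1,\dots,1,z_j,0,\dots,0)$ in that ordering, with $z_j\in[0,1]$ and $pz=1-\sigma$. Let $\tilde z$ be the corresponding vector for $\tilde p$. Vectors of this shape are totally ordered, so
\[
\tilde p|\tilde z-z|=|\tilde p(\tilde z-z)|=|(\tilde p-p)z| .
\]
The two slopes therefore differ by at most $3R|(\tilde p-p)z|+|(\tilde p-p)(zZ)|$. By Hoeffding's inequality this is $\lesssim R\xi_m$, outside two events of probability at most $2e^{-C_0\iota}$ each. Integrating over $x$ gives
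\[
|F_{\tilde p}(V)-F_{\tilde p}(X)-F_p(V)+F_p(X)|\lesssim e_mR .
\]

Altogether, $|y-\gamma F_p(V)|\lesssim\varpi w_q(V)$ for every $q\in\cP'_{s,a}$. For small $\varpi$ this gives the right inequality in \eqref{eq:acc}. Taking $q$ to minimize $qV$ gives the left one. The large-batch bound for the identity function on $\mathsf R$ gives $|\hat r-r|\lesssim e_N\le\varpi\epsilon'/H'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $Q'$ and $W$ be the optimal $Q$-function and value function of the reduced problem, and put $z=\gamma\sigma H\min W$. By Lemma~\ref{lem:dtv},
\[
r+\gamma\Phi_p(W+z)=r+\gamma F_p(W)+\gamma\sigma\min W+\gamma z=Q'+z .
\]
By uniqueness, $Q^*=Q'+z$ and $V^*=W+z$. The same computation for a fixed policy gives $V^\pi=W^\pi+\gamma\sigma H\min W^\pi$, where $W^\pi$ is its value in the reduced problem. Errors in the reduced problem are thus multiplied by at most $1+\gamma\sigma H=H/H'$. Apply Proposition~\ref{prop:outer} with $\epsilon'\le1$. The cost per pair is $\tO(H'^3/\epsilon'^2)=\tO(H^2H'/\epsilon^2)$, and $H'\le\min\{H,1/\sigma\}$.
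\end{proof}

\section{$\chi^2$ Divergence Uncertainty Set}
\begin{proof}[Proof of Theorem~\ref{thm:est} for $\chi^2$]
\emph{Step 1: concentration.} Let $\mathcal F$ consist of $\mathcal I(V)$ and all sets $\{h_{j,\eta}>x\}$. For fixed $j,s,s'$, the difference $h_{j,\eta}(s)-h_{j,\eta}(s')$ is piecewise polynomial in $\eta$, with at most three pieces of degree at most two. Hence only $O(|\cS|^2)$ orderings of the states occur as $\eta$ varies, and $|\mathcal F|=O(|\cS|^3)$. The small batch is fresh, so we may assume that $\tilde p$ is $\xi_m$-close to $p$ on $\mathcal F$.

The family $\mathcal F$ depends on the large batch of $(s,a)$, but only through its sketch. The nine moments, multiplied by $N$, are integers of size $O(NH^2)$. The knots $t_0,t_1,t_2$ are integers of size $O(H)$. If $t_3$ is finite, then $\bar p(X>t_2)\ge1/N$, so $t_3\le\lceil H\rceil+D+\tau\sqrt N$. Thus the sketch takes $N^{O(1)}$ values. Condition on all samples other than this large batch. Each possible sketch then determines $V$ and $\mathcal F$. By a union bound over sketches, we may assume that $\bar p$ is $\xi_N$-close to $p$ on $\mathcal F$. It follows that $\tilde p$ is $2\xi_m$-close to $\bar p$ on $\mathcal F$.

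\emph{Step 2: error of the large batch.} Use the first formula of Lemma~\ref{lem:dchi}, then Lemma~\ref{lem:layer}(b), then \eqref{eq:hel}. For every $q\in\cP_{s,a}$,
\begin{equation}\label{eq:chistat}
\begin{aligned}
|\Phi_{\bar p}(V)-\Phi_p(V)|&\lesssim e_N\big(\sd_p(V)+\sqrt\sigma H\big)+e_N^2H\\
&\lesssim e_N\big(\sd_q(V)+\sqrt\sigma H+\sqrt H\big)\lesssim\mathcal E_q(V).
\end{aligned}
\end{equation}
The same bound on $\mathsf R$ gives $|\hat r-r|\lesssim\varpi\epsilon/H$.

\emph{Step 3: the knots enclose the optimal threshold.} Write $\eta_V=\eta_{\bar p}(V)$, $\eta_X=\eta_{\bar p}(X)$ and $\varphi=\Phi_{\bar p}(X)$. Note that $\lfloor\varphi\rfloor\le t_2$, so $t_1$ is well defined. We claim that $t_0\le\eta_V\le t_3$.

Suppose that $\eta_V\ge t_2$. Since $X$ is integer-valued and at most $\lceil H\rceil$, we have $\{X>t_2\}=\{X>\eta_X\}$. Also $(\lceil\eta_V\rceil-D-X)_+\le(\eta_V-V)_+$. By Lemma~\ref{lem:stab}, the interval $[t_2,\lceil\eta_V\rceil]$ is thin, so $\eta_V\le t_3$.

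Suppose that $\eta_V<t_2$, and put $t=\lfloor\eta_V\rfloor+D-1$. It suffices to show $t_1\le t$, which is clear if $t\ge t_2$. Let $t<t_2$. From $\eta_V\ge\Phi_{\bar p}(V)\ge\varphi-(D-1)$ we get $t\ge\lfloor\varphi\rfloor$. If $X>t$, then $V\ge t+1-(D-1)>\eta_V$. Moreover $(t_2-D-X)_+\le(\eta_X-X)_+$. By Lemma~\ref{lem:stab}, $[t,t_2]$ is thin, so $t_1\le t$.

\emph{Step 4: error of the sketched estimate.} Fix $j$ and $\eta\in[t_j,t_{j+1}]$, and put
\[
Y=(\eta-V)_+,\qquad Y_1=(\eta-X)_+,\qquad Z=Y_1\one\{X>t_j\},\qquad Z'=(Z-D)_+ .
\]
Then $Z\le Y_1\le Y\le Y_1+D$, and
\[
h_{j,\eta}=(Y^2-Y_1^2)+Z^2\le2DY+2DZ+Z'^2\le4DY+Z'^2 .
\]
Thinness gives $\|Z'\|_{\bar p}\le\tau$. Since $t_j\ge t_0\ge\varphi-D$ and $\varphi\ge\Phi_{\bar p}(V)$, the second formula of Lemma~\ref{lem:dchi} gives
\[
Z'\le(\eta-D-t_j)_+\le(\eta-\Phi_{\bar p}(V))_+\le c\|Y\|_{\bar p} .
\]
Hence $\|h_{j,\eta}\|_{\bar p}\le(4D+c\tau)\|Y\|_{\bar p}$. Lemma~\ref{lem:layer}(a), applied to $\tilde p$ and $\bar p$, yields
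\[
\big|\widehat M_j(\eta)-\|Y\|_{\bar p}^2\big|
=|\tm_{\tilde p,2\xi_m}(h_{j,\eta})-\bar ph_{j,\eta}|
\lesssim e_m(D+c\tau)\|Y\|_{\bar p} .
\]
Therefore $|\widehat M_j(\eta)^{1/2}-\|Y\|_{\bar p}|\lesssim e_m(D+c\tau)$, including when $\|Y\|_{\bar p}=0$. This bound is uniform in $j$ and $\eta$. By Step 3,
\[
|y/\gamma-\Phi_{\bar p}(V)|\lesssim e_m(cD+c^2\tau).
\]
We have $c^2\le\kappa$. If $\sigma\le1$, then $c^4\tau^2\le16D^2$. If $\sigma>1$, then $c^4\tau^2\le32\sigma HD\le32\kappa D^2$. Finally $D\le3R+3\le9R/\epsilon$. By \eqref{eq:e}, the error is $\lesssim e_m\sqrt\kappa\,R/\epsilon\le\varpi R/H$.

Together with \eqref{eq:chistat} and \eqref{eq:w}, this gives $|y-\gamma\Phi_p(V)|\lesssim\varpi w_q(V)$ for every $q\in\cP_{s,a}$. As in the TV case, \eqref{eq:acc} follows.
\end{proof}

Theorem~\ref{thm:chi} follows from Proposition~\ref{prop:outer} and \eqref{eq:N}.

\section{KL Divergence Uncertainty Set}
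\begin{proof}[Proof of Theorem~\ref{thm:est} for KL]
Write $X=V^+$ and restrict all vectors to the support of $p$. We may assume that $\bar p$ is $\xi_N$-close to $p$ on $\mathcal I(X)$ and on singletons, and that $\tilde p$ is $\xi_m$-close to $p$ on singletons. By \eqref{eq:e}, $e_m/\sqrt{p_\wedge}$ is small, so
\begin{equation}\label{eq:ratio}
\|\bar p/p-1\|_\infty\lesssim e_N/\sqrt{p_\wedge},\qquad
\|\tilde p/p-1\|_\infty\lesssim e_m/\sqrt{p_\wedge}\le\varpi/H .
\end{equation}
In particular the three distributions have the same support.

For $\alpha>0$, let $u_{\alpha,U}\propto pe^{-U/\alpha}$ be the tilted distribution, and define $\bar u$ and $\tilde u$ likewise from $\bar p$ and $\tilde p$. Differentiation gives
\begin{equation}\label{eq:der}
\nabla_Ug_p=u_{\alpha,U},\qquad
\partial_\alpha g_p=\KL(u_{\alpha,U}\|p)-\sigma,\qquad
\partial_\alpha^2g_p=-\Var_{u_{\alpha,U}}(U)/\alpha^3 .
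\end{equation}
The middle expression has a finite limit as $\alpha\downarrow0$, so $g_p(\cdot,U)$ is $C^1$ on $[0,\infty)$.

\emph{Step 1: error of the sketched estimate.} By \eqref{eq:ratio}, there is $\zeta\lesssim\varpi/H$ with $\zeta<1$ such that $|\tilde u_{\alpha,U}/\bar u_{\alpha,U}-1|\le\zeta$ for all $\alpha$ and $U$. For $p'\in\{\bar p,\tilde p\}$, put
\[
A_{p'}(\alpha)=g_{p'}(\alpha,V)-g_{p'}(\alpha,X),\qquad
B_{p'}(\alpha)=\ell_{p'}(\alpha)-g_{p'}(\alpha,X)\ge0 .
\]
Integrating the gradient from $X$ to $V$ gives $|A_{\tilde p}-A_{\bar p}|\le3\zeta R$. A variance is the minimum over $x$ of the second moment about $x$. So the variances under $\tilde u$ and $\bar u$ agree within a factor $1\pm\zeta$. Taylor's formula with integral remainder at $\alpha_0$ then gives $|B_{\tilde p}-B_{\bar p}|\le\zeta B_{\bar p}$. Both bounds extend to $\alpha=0$ by continuity.

Since $\alpha_0$ is a maximizer, $\ell_{\bar p}\le\Phi_{\bar p}(X)$ on $[0,\infty)$. Since $V\le X\le V+3R$, it follows that
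\[
B_{\bar p}(\alpha)\le\Phi_{\bar p}(V)-g_{\bar p}(\alpha,V)+3R .
\]
The objective in \eqref{eq:ykl} equals $g_{\bar p}(\alpha,V)+(A_{\tilde p}-A_{\bar p})+(B_{\bar p}-B_{\tilde p})$. It thus differs from $g_{\bar p}(\alpha,V)$ by at most $\zeta[6R+\Phi_{\bar p}(V)-g_{\bar p}(\alpha,V)]$. Taking suprema and using $\zeta<1$, we get
\begin{equation}\label{eq:klem}
|y/\gamma-\Phi_{\bar p}(V)|\le6\zeta R\lesssim\varpi R/H .
\end{equation}

\emph{Step 2: error of the large batch.} Fix $\alpha>0$, and write $u_U=u_{\alpha,U}$ and $L_U=u_U/p$. By \eqref{eq:ratio}, $\bar pL_V\ge1/2$, so
\[
|g_{\bar p}(\alpha,V)-g_p(\alpha,V)|=\alpha|\log\bar pL_V|\le2\alpha|(\bar p-p)L_V| .
\]
The function $L_X$ is monotone in $X$, and $\spn(L_X)\le2\sd_p(L_X)/\sqrt{p_\wedge}$. As $\xi_N\le\sqrt{p_\wedge}$, Lemma~\ref{lem:layer}(b) gives $|(\bar p-p)L_X|\lesssim e_N\sd_p(L_X)$.

Put $Z=V-X$. Along the segment from $X$ to $V$, the derivative of $u$ is $-u\cdot(Z-uZ)/\alpha$. Hence $\|u_V-u_X\|_1\le3R/\alpha$. Consequently
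\[
\|L_V-L_X\|_p\le\frac{3R}{\alpha\sqrt{p_\wedge}},\qquad
|(\bar p-p)(L_V-L_X)|\le\|\bar p/p-1\|_\infty\|u_V-u_X\|_1\lesssim\frac{e_NR}{\alpha\sqrt{p_\wedge}} .
\]
Combining these bounds,
\[
|g_{\bar p}(\alpha,V)-g_p(\alpha,V)|\lesssim e_N\big(\alpha\sd_p(L_V)+R/\sqrt{p_\wedge}\big).
\]
Now apply Lemma~\ref{lem:tilt}. The resulting coefficient of $\alpha\KL(q\|u_V)$ is $O(e_N/\sqrt{p_\wedge})$, which is at most $1$. So for every $q\in\cP_{s,a}$,
\begin{equation}\label{eq:klstat}
|g_{\bar p}(\alpha,V)-g_p(\alpha,V)|\le\alpha\KL(q\|u_V)+\Xi_q,\qquad \Xi_q:=C\big(\mathcal E_q(V)+\varpi R/H\big).
\end{equation}
A direct computation gives
\[
g_p(\alpha,V)+\alpha\KL(q\|u_V)=qV+\alpha(\KL(q\|p)-\sigma)\le qV .
\]
Taking the supremum over $\alpha$ in \eqref{eq:klstat} shows that $\Phi_{\bar p}(V)\le qV+\Xi_q$ for every $q\in\cP_{s,a}$.

For the other direction, let $\alpha$ maximize $g_p(\cdot,V)$. If $\alpha=0$, then $\Phi_{\bar p}(V)\ge g_{\bar p}(0,V)=\Phi_p(V)$, because the supports agree. If $\alpha>0$, then \eqref{eq:der} gives $\KL(u_V\|p)=\sigma$, and hence $g_p(\alpha,V)=u_VV$. Then \eqref{eq:klstat} with $q=u_V$ gives $\Phi_{\bar p}(V)\ge qV-\Xi_q$. With \eqref{eq:klem} and \eqref{eq:w}, this proves \eqref{eq:acc}.

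For the rewards, apply Step 2 on $\mathsf R$ with $V=X=\mathrm{id}$. The terms in $R$ are absent, and we get $|\hat r-r|\lesssim\varpi\epsilon/H$.
\end{proof}

Theorem~\ref{thm:kl} follows from Proposition~\ref{prop:outer} and \eqref{eq:N}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kl$ denote the binary KL divergence. Take $x\in[p_\wedge,1-p_\wedge)$ and $y\in(x,1)$ with $\kl(y\|x)=\sigma$, to be chosen in Step 4. Then $y=y(x)$ is the largest probability that the adversary can give to one of two outcomes when its nominal probability is $x$. Implicit differentiation gives
\[
\Gamma:=x(1-x)\,y'(x)^2=\frac{(y-x)^2}{x(1-x)\Lambda^2},\qquad \Lambda=\log\frac{y(1-x)}{x(1-y)} .
\]
For small $\Delta>0$, put $x^+=x+\Delta\sqrt{x(1-x)}$ and $y^+=y(x^+)$. Then $x^+\le1-p_\wedge$, $\kl(x^+\|x)\le\Delta^2$ and $y^+-y\ge\Delta\sqrt\Gamma/2$.

\emph{Step 1: the instances.} Let
\[
M=\lfloor H\rfloor,\qquad
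J=\Big\lfloor\min\Big\{M/8,\sqrt{M/(y(1-y))}\Big\}\Big\rfloor\ge2,\qquad b=\lfloor yJ\rfloor .
\]
Use $\lfloor|\cS|/(M+1)\rfloor$ disjoint copies of $\{0,\dots,M\}$, and give any leftover states the label $0$. Let $\cG$ be the set of states whose label lies in $[J,M-J]$. Then $|\cG|\gtrsim|\cS|$. A state $i\notin\cG$ is absorbing, with reward $(1-\gamma)i/2$. At a state $i\in\cG$, every action has reward
\[
(1-\gamma)i/2+\gamma(yJ-b)/2\in[0,1]
\]
and moves within its copy to $i+b-J$ or $i+b$. The lower of these has probability $x$ under one hidden action, and probability $x^+$ under all other actions. The hidden actions $a_s$, $s\in\cG$, are independent and uniform.

The vector $V(i)=i/2$ solves the robust Bellman equation. Indeed, the hidden action attains $V(i)$, and every other action falls short by $\gamma J(y^+-y)/2$. So $V^*=V$.

\emph{Step 2: the loss of a policy.} Start from the uniform distribution on $\cG$. Let $d(s)$ be the expected discounted number of visits to $s$ when the lower move always has probability $y$. A state of $\cG$ is entered from at most two states, with probabilities $y$ and $1-y$. By induction its probability is at most $1/|\cG|$ at all times, so
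\[
1/|\cG|\le d(s)\le H/|\cG|\qquad(s\in\cG).
\]
At least a third of the starting labels lie in $[M/4,3M/4]$. Each step has mean in $(-1,0]$ and variance at most $M$. By Kolmogorov's inequality, a walk from such a label stays in $[M/8,7M/8]$ at all times $t\le M/2000$ with probability at least $1/2$. Thus $d(\cG)\gtrsim H$.

Given $\pi$, let the adversary use probability $y$ for hidden actions and $y^+$ for the others. As $\Delta\to0$, the resulting discounted visit counts tend to $d$, uniformly in $\pi$ and in the hidden actions. For small $\Delta$ they are therefore at least $d/2$ on $\cG$. Summing the Bellman shortfalls along the trajectory gives
\begin{equation}\label{eq:loss}
\|V^*-V^\pi\|_\infty\gtrsim J\Delta\sqrt\Gamma\;\mathcal L,\qquad
\mathcal L:=\sum_{s\in\cG}d(s)\big(1-\pi(a_s|s)\big).
\end{equation}

\emph{Step 3: the hidden actions are hard to find.} We use the change of measure of \citet{auer}. Let $n_s$ be the number of samples drawn at $s$, and let $n_0=|\cA|/(200\Delta^2)$. Fix $s\in\cG$ and condition on the other hidden actions. Stop the algorithm just before $n_s$ would exceed $n_0$. Let $\mathbb P_a$ be the law of the stopped run when $a_s=a$, and let $\mathbb P_0$ be its law when all actions at $s$ use $x^+$. By the chain rule, $\sum_a\KL(\mathbb P_0\|\mathbb P_a)\le n_0\Delta^2$. Pinsker's and Jensen's inequalities give
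\[
\E\big[\pi(a_s|s)\one\{n_s\le n_0\}\big]\le\frac1{|\cA|}+\sqrt{\frac{n_0\Delta^2}{2|\cA|}}\le0.55 .
\]
Suppose that at most $c_1\SA/\Delta^2$ samples are drawn. Then at most $200c_1|\cS|$ states have $n_s>n_0$. For a small absolute constant $c_1$, those in $\cG$ have total weight at most $0.05\,d(\cG)$. Hence $\E\mathcal L\ge0.4\,d(\cG)$. As $\mathcal L\le d(\cG)$, we have $\mathcal L\ge0.2\,d(\cG)$ with probability at least $1/4$. The same then holds for some fixed choice of the hidden actions.

Take $\Delta=C\epsilon/(HJ\sqrt\Gamma)$ with $C$ a large constant. By \eqref{eq:loss}, for small $\epsilon$ the algorithm fails with probability at least $1/4$ on some instance, unless it may draw
\begin{equation}\label{eq:lb}
\gtrsim\frac{\SA}{\epsilon^2}\,\Theta\quad\text{samples},\qquad
\Theta:=H^2\min\Big\{H^2,\frac H{y(1-y)}\Big\}\,\Gamma .
\end{equation}

\emph{Step 4: three choices of $x$.} Put $\Lambda_0=\log(H/p_\wedge)$.

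(i) Let $\sigma\le1/8$ and $x=1/2$. Pinsker's inequality gives $y\le3/4$, so $\Lambda\le\frac{16}3(y-x)$. Hence $\Gamma\gtrsim1$ and $\Theta\gtrsim H^3$. This settles the case $\sigma\le p_\wedge/4$, where $\kappa_{\KL}\le5/4$. From now on, let $\sigma$ lie in the second range of the theorem.

(ii) Take $y=\gamma$, and let $x<\gamma$ solve $\kl(\gamma\|x)=\sigma$. Then
\[
\gamma\log(1/x)-\log2\le\sigma\le\log(1/x),
\]
which gives $p_\wedge\le x\le e^{-2p_\wedge}<1-p_\wedge$. We have $\Lambda\le\Lambda_0$. Also $(y-x)^2/(x(1-x))\ge e^\sigma-1$, because $\KL\le\log(1+\chi^2)$. Thus $\Theta\ge H^4(e^\sigma-1)/\Lambda_0^2$.

(iii) Take $x=p_\wedge$. This is at most the value of $x$ in (ii), so $y\le\gamma$ and $\Lambda\le\Lambda_0$. From $\sigma\le y\log(y/x)$ we get $y\ge\sigma/\Lambda_0$. From $(y-x)^2\ge\sigma x(1-x)\ge x^2$ we get $y-x\ge y/2$. Therefore
\[
\Theta\gtrsim\frac{H^3\,y\min\{Hy,1\}}{p_\wedge\Lambda_0^2}
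\ge\frac{H^3\sigma\min\{\sigma H,1\}}{p_\wedge\Lambda_0^4}.
\]

When $\sigma>1/8$, choice (ii) also gives $\Theta\gtrsim H^3/\Lambda_0^2$. So the best available choice has $\Theta\gtrsim H^3\kappa_{\KL}/\Lambda_0^4$, and \eqref{eq:lb} proves the theorem.
\end{proof}

\section{Proof of Lemmas and Propositions}\label{app:lem}
\begin{proof}[Proof of Proposition~\ref{prop:outer}]
We show that if $\|V-V^*\|_\infty\le R$ at the start of an epoch, then at its end
\begin{equation}\label{eq:half}
V^*-R/2\le V_T\le V_{T+1}\le V^\pi+R/2 .
\end{equation}
The hypothesis holds in the first epoch. Since $V^\pi\le V^*$, \eqref{eq:half} carries it to the next one.

Put $\beta=\theta\epsilon/H^2$ and $b=\theta R/H$. The iterates and $V^*$ all lie between $V_0$ and $V^+$. So for $U\in\{V^*,V_{T+1}\}$ we have $\Var_q(V_t)\le2\Var_q(U)+18R^2$. Since $\beta R^2\le b$ and $|\hat r-r|\le2b$,
\begin{equation}\label{eq:21}
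\theta w_q(V_t)+|\hat r-r|\le2\beta\Var_q(U)+21b,\qquad
0\le2\beta\phi_U+21Hb\le41\theta R .
\end{equation}

\emph{Lower bound.} We prove by induction that
\[
V^*-V_t\le3R\gamma^t+2\beta\phi_{V^*}+21Hb .
\]
This is clear for $t=0$. Let $a$ be optimal at $s$. We have $V_{t+1}(s)\ge\min\{V^+(s),Q_t(s,a)\}$ and $V^+\ge V^*$, so it suffices to bound $V^*(s)-Q_t(s,a)$. Let $q$ attain the left minimum in \eqref{eq:acc}. Then $V^*(s)\le r(s,a)+\gamma qV^*$, so $qV^*\ge V^*(s)-1$, and by \eqref{eq:21}
\[
V^*(s)-Q_t(s,a)\le\gamma q(V^*-V_t)+2\beta\Var_q(V^*)+21b .
\]
Lemma~\ref{lem:pot} and the identity $\gamma H+1=H$ complete the induction. At $t=T$ the bound is at most $(3e^{-3}+41\theta)R<R/2$.

\emph{Upper bound.} Let $U=V_{T+1}$. We claim that for every $s$ and every $q\in\cP_{s,\pi(s)}$,
\begin{equation}\label{eq:sub}
U(s)\le r(s,\pi(s))+\gamma qU+2\beta\Var_q(U)+21b .
\end{equation}
If $s$ was last updated at step $t$ of this epoch, then $U(s)\le Q_t(s,\pi(s))$, and the claim follows from \eqref{eq:acc}, \eqref{eq:21} and $V_t\le U$. If $s$ was not updated, then $U(s)=(V(s)-2R)_+$. The lower bound gives $U(s)\ge V(s)-3R/2$, so $U(s)=0$ and the claim is trivial.

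The last two terms of \eqref{eq:sub} add up to at most $23\theta<1$, so $qU\ge U(s)-2$. By Lemma~\ref{lem:pot}, the vector $W=U-2\beta\phi_U-21Hb$ satisfies $W(s)\le r(s,\pi(s))+\gamma qW$ for all such $s$ and $q$. Iterating the monotone Bellman operator of $\pi$ gives $W\le V^\pi$. Hence $U\le V^\pi+41\theta R$, which proves \eqref{eq:half}.

In the last epoch $R\le\epsilon$, so \eqref{eq:half} gives $\|V^*-V^\pi\|_\infty\le\epsilon$ and $\|V_T-V^*\|_\infty\le\epsilon/2$. Since $w_q(V_T)\le2\epsilon$, \eqref{eq:acc} gives $\|Q_T-Q^*\|_\infty\le\epsilon/2+3\theta\epsilon\le\epsilon$. Clipping does not increase this error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
(a) Let $G(x)=p(h>x)$, $G'(x)=p'(h>x)$ and $v=\|h\|_p$. Where $\sqrt G\le\xi$, we have $G'\le4\xi^2$, so $|(G'-4\xi^2)_+-G|=G$. Where $\sqrt G>\xi$, this difference is at most $\xi(2\sqrt G+\xi)+4\xi^2\le7\xi\sqrt G$. Since $G(x)\le\min\{1,v^2/x^2\}$,
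\[
|\tm_{p',\xi}(h)-ph|\le7\int_0^\infty\min\{G,\xi\sqrt G\}\,dx\le7\xi v\big(2+\log(1/\xi)\big).
\]
The last step splits the integral at $v$ and $v/\xi$.

(b) We have $0\le p'h-\tm_{p',\xi}(h)\le4\xi^2\|h\|_\infty$. Apply this and (a) to the positive and negative parts of $f-pf$ to get the first bound. For the second, let $\min f\le z\le\max f$ and $h=|f-z|$. The sets $\{h>x\}$ belong to $\mathcal I(U)$, and $\|h\|_p$ is the norm of $\sqrt G$ in $L^2([0,\spn f],2x\,dx)$. The triangle inequality gives $|\|h\|_{p'}-\|h\|_p|\le\xi\spn(f)$. Now minimize over $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
We have $q\phi_U+\Var_q(U)=5H^2-(qU)^2\le\phi_U(s)+4H$. Since $\phi_U\ge4H^2$, we also have $(1-\gamma)q\phi_U\ge4H$. Subtract the second inequality from the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Work on the support of $p$, and let $v=\min V$. If $p(V=v)\ge c^{-2}$, put $\lambda=0$ and $L=\one\{V=v\}/p(V=v)$. Otherwise consider the ratio $\|(\eta-V)_+\|_p/p(\eta-V)_+$. It is continuous for $\eta>v$, exceeds $c$ near $v$, and tends to $1$ as $\eta\to\infty$. So it equals $c$ at some $\eta=\eta_p(V)$, and we put $\lambda=p(\eta-V)_+$ and $L=(\eta-V)_+/\lambda$. In both cases
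\[
pL=1,\quad\|L\|_p\le c,\quad\lambda\|L\|_p=\lambda c,\quad\lambda L=(\eta-V)_+,\quad L=0\text{ on }\{V>\eta\}.
\]
Thus $L$ is a feasible density, and $p(LV)=\eta-\lambda c^2=\eta-c\|(\eta-V)_+\|_p$. By Lemma~\ref{lem:dchi}, this common value is $\Phi_p(V)$. So $\eta$ is a maximizer and $\eta\ge\Phi_p(V)$. For $V\in[0,2H]^\cS$ we also get
\[
\lambda\sigma=\eta-\lambda-\Phi_p(V)=p(V\wedge\eta)-\Phi_p(V)\le2H .
\]

Define $\eta',\lambda',L'$ from $V'$ in the same way. From $V=\eta-\lambda L+(V-\eta)_+$ and $\lambda\|L'\|_p\le\lambda\|L\|_p$, we obtain
\[
p\big((L'-L)V\big)\ge\lambda\,p\big(L(L-L')\big)\ge\tfrac\lambda2\|L-L'\|_p^2 .
\]
Add the same inequality with the roles exchanged:
\[
\tfrac{\lambda+\lambda'}2\|L-L'\|_p^2\le p\big((L'-L)(V-V')\big)\le D\min\{\|L-L'\|_p,\,2\}.
\]
Hence $\lambda'^2\|L-L'\|_p^2\le\min\{4D^2,4D\lambda'\}$, and $\lambda'\le2H/\sigma$. On $\{V>\eta\}$ we have $(\eta'-V')_+=\lambda'(L'-L)$, which finishes the proof.
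\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Put $K=e^{\sigma+3}$, $E=\{L>K\}$, $f=L\wedge K$ and $k=\KL(q\|u)$. Since $\|L\one_E\|_p^2=\sum_Eu^2/p\le u(E)^2/p_\wedge$,
\begin{equation}\label{eq:split}
\alpha\sd_p(L)\le\alpha\sd_p(f)+\alpha u(E)/\sqrt{p_\wedge} .
\end{equation}

\emph{The first term.} For any two states,
\[
\alpha|f(s)-f(s')|\le\max\{f(s),f(s')\}\,|V(s)-V(s')| .
\]
We use this in the formula $\Var_p(f)=\frac12\E(f(s)-f(s'))^2$, with $s,s'$ independent draws from $p$.

If $\sigma>1$, we get $\alpha^2\Var_p(f)\le H^2pf^2\le KH^2\lesssim H^2(e^\sigma-1)$. If $\sigma\le1$, we get $\alpha\sd_p(f)\le e^4\sd_p(V)$, and \eqref{eq:hel} gives $\sd_p(V)\le\sd_q(V)+H\sqrt\sigma$. If moreover $\sigma\le p_\wedge/4$, then \eqref{eq:hel} on singletons gives $q\ge p/4$, so $\sd_p(V)\le2\sd_q(V)$. In every case
\[
\alpha\sd_p(f)\lesssim\sd_q(V)+\sqrt{\kappa_{\KL}H}.
\]

\emph{The second term.} If $u(E)\le16k$, it is at most $16\alpha k/\sqrt{p_\wedge}$ and we are done. Suppose that $u(E)>16k$. By \eqref{eq:hel}, $\sqrt{q(E)}\ge\frac34\sqrt{u(E)}$. By the definition of $E$, $\sqrt{p(E)}\le\frac14\sqrt{u(E)}$. Using \eqref{eq:hel} once more, for $q$ and $p$, we obtain
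\[
u(E)\le\min\{2q(E),\,4\sigma,\,1\}.
\]
Let $F=\{L\le K/e\}$. Markov's inequality gives $p(F^c)\le e^{-\sigma-2}$. The data processing inequality then gives $\sigma\ge(\sigma+2)q(F^c)-\log2$, so $q(F)\ge1/(\sigma+2)$. Both $E$ and $F$ are nonempty, and every value of $V$ on $F$ exceeds every value on $E$ by at least $\alpha$. Hence $\alpha\le H$ and $\Var_q(V)\ge\alpha^2q(E)q(F)$. It follows that
\[
\alpha u(E)\le4\sigma H,\qquad
\alpha^2u(E)^2\le2\min\{4\sigma,1\}(\sigma+2)\Var_q(V)\le18\sigma\Var_q(V).
\]
If $\sigma H\le1$, the first bound shows that the second term of \eqref{eq:split} is at most $4\sqrt{\kappa_{\KL}H}$. If $\sigma H>1$, the second bound shows that it is at most $\sqrt{18\kappa_{\KL}}\,\sd_q(V)$.
\end{proof}

\end{document}
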